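# Confidential Fusion: The trade-off between leakage and communication in unifying log-concave analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parties who hold separate Bayesian analyses may want a draw from the product of their sub-posteriors while disclosing nothing else. Dai, Pollock and Roberts (2021) proposed combining exact Fusion with cryptographic techniques to protect such parties. We determine how much protection is possible without computational hardness assumptions. We consider $d$-dimensional log-concave sub-posteriors with bounded condition number, whose modes lie within $H\sqrt d$ posterior standard deviations of the origin. The parties may use a fully trusted server, to which they upload $B$ bits. The worst-case information that a coalition must gain beyond the draw is then $dB^{-2/d}$ nats, up to a factor of order $\log^2(dH)$ and an additive constant. Provided that $H$ and the number of parties are at most $e^d$, this holds from polynomial budgets up to $B=(H/K)^d$, for a constant $K$. At $B=(KH)^d$ the leakage is at most $e^{-d}$. In particular, once $H$ exceeds a constant, every protocol with subexponential upload leaks at least order $d$ nats. The lower bound allows any number of rounds, secret sharing, correlated randomness and approximate output, and it persists if the coalition is credited with $e^d$ exact draws. The matching protocols are exact.

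*Keywords: Bayesian inference; Communication complexity; Distributed data; Perfect simulation; Secure computation*

## 1. Introduction

Suppose that $C$ parties, or *cores*, hold *sub-posteriors* $f_1,\dots,f_C$ for a common parameter $x\in\mathbb R^d$. The *fusion problem* is to sample from the *fusion density*

$$f(x)\propto f_1(x)\cdots f_C(x). \tag{1}$$

There are two usual reasons for not pooling the underlying data: they are too large to move, and they are confidential. This paper asks whether both concerns can be met at once.

Consensus Monte Carlo (Scott et al., 2016) approximates (1) by averaging sub-posterior draws. Monte Carlo Fusion (Dai et al., 2019) samples it exactly. Bayesian Fusion (Dai et al., 2021) and its descendants (Chan et al., 2023; Pagani et al., 2026) make that construction practical. In their conclusions, Dai et al. (2021) suggest that the additive structure of Fusion could be combined with cryptography to protect the individual analyses.

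Each concern can be handled separately. Iterative samplers need little communication (see, for instance, Liang et al., 2026), but they show the cores every point at which a density is evaluated. This remains true when only sums are exchanged, using secure aggregation (Bonawitz et al., 2017). General secure computation (Ben-Or et al., 1988) hides everything but the output, but it begins by secret-sharing the entire input.

There is some reason to hope for both. A median can be found by bisection, where each comparison reveals only something that the final answer would reveal anyway (Aggarwal et al., 2004). One might similarly try to disclose a posterior draw gradually, using the part already disclosed to guide the computation. We show that in high dimension no such method works with subexponential communication, and we quantify the failure. Our contributions are as follows.

- For well-conditioned log-concave sub-posteriors, we find the least worst-case leakage of exact fusion as a function of the upload budget $B$. Over the range given in Theorem 1 it is $dB^{-2/d}$, up to logarithmic factors and an additive constant.
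- We prove the lower bound for all protocols, even those with a trusted server and approximate output. The leaked information cannot be obtained from the posterior mode and $e^d$ exact draws (Theorem 2).
- For exact protocols with polynomial budgets, we show that leakage of order $d$ already occurs on data sets of polynomial size (Corollary 1).
- We give two exact protocols which together attain the bound (Theorems 3 and 4).
- For two Gaussian cores with a common known covariance and no server, we show that Consensus Monte Carlo has exactly the least possible total leakage (Theorem 5).

The closest earlier results are in cryptography. Kushilevitz (1992) and Ada et al. (2014) obtain exponential trade-offs between privacy and communication for two parties without a server. In their examples a trusted server removes the difficulty. The lower bounds of Chor et al. (1998) for private information retrieval, and of Damgård et al. (2019) for secure computation, force a party to transmit its input because it must never learn which part of that input matters. In our hard instances the output itself shows each party which part mattered. The obstruction is instead that no party can be the *first* to find out.

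Our proof examines that first moment, in the spirit of the frontier arguments of Maji et al. (2009). It then applies small-set expansion, as in lower bounds for near neighbour search (Motwani et al., 2007; Panigrahy et al., 2010). Work on differentially private posterior sampling (Wang et al., 2015; Yıldırım and Ermiş, 2019) bounds the influence of a single record, which is a different question. We know of no earlier trade-off of the present kind for posterior sampling.

Section 2 sets out the model and the main theorem. Section 3 presents the lower bound and Section 4 the protocols. Section 5 discusses competing methodologies, and Section 6 concludes. All proofs are in the appendices.

## 2. Confidential Fusion

Write $f_c\propto e^{-V_c}$ with $V_c(0)=0$. Let $V=\sum_cV_c$, and let $x^*$ be the mode of $f$. Fix $\kappa>1$. Throughout, $K$ denotes a large constant that depends only on $\kappa$ and may change from line to line.

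**Condition 1.** *Each $V_c$ is twice continuously differentiable, satisfies $\kappa^{-1}I\preceq C\nabla^2V_c\preceq\kappa I$, and has its minimiser within distance $H\sqrt d$ of the origin.*

The units are thus those of the fused posterior, and $H$ bounds the sub-posterior heterogeneity per coordinate. Condition 1 implies $|x^*|\le\kappa^2H\sqrt d$.

A *protocol* is run by a trusted server which has no input of its own. At each step the server chooses a core, privately sends it an arbitrary message, and receives one bit in reply. Messages may take values in any standard Borel space. Eventually the server announces an output $Y$. All participants may randomise, and local computation is free.

The *cost* of a protocol is the largest expected number of steps over inputs satisfying Condition 1. The protocol is *exact* if $Y\sim f$ for every such input.

Messages between cores can be routed through the server. Helper machines and dealers of correlated randomness can be absorbed into it. A lower bound in this model therefore applies to protocols based on secret sharing.

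For a coalition $S\subset\{1,\dots,C\}$, let $f_S=(f_c)_{c\in S}$. Its *view* $T_S$ is the ordered list of exchanges involving its members. A *simulator* is a randomised map which produces an imitation view $\widetilde T_S$ from $(f_S,Y)$ alone. The *leakage* to $S$ is

$$\inf_{\text{simulators}}\ \sup_{f_1,\dots,f_C}\ \mathrm{KL}\big(\mathrm{Law}(T_S,Y)\,\big\|\,\mathrm{Law}(\widetilde T_S,Y)\big). \tag{2}$$

Under any prior on the inputs, (2) is an upper bound on $I(T_S;f_1,\dots,f_C\mid f_S,Y)$, the information that the coalition gains beyond its own inputs and the draw. The leakage of the protocol is the maximum of (2) over $S$. Let $\mathcal L(B)$ be the infimum of the leakage over exact protocols of cost at most $B$.

**Theorem 1.** *Let $d\ge K$, $2\le C\le e^d$, $2\le H\le e^d$ and $B\ge Cd^{20}$. For sub-posteriors satisfying Condition 1:*

*(a) if $B\le(H/K)^d$, then $\mathcal L(B)\ge K^{-1}dB^{-2/d}-K$;*

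*(b) in all cases, $\mathcal L(B)\le K\,dB^{-2/d}\log^2(dH)+e^{-d}$;*

*(c) if $B\ge(KH)^d$, then $\mathcal L(B)\le e^{-d}$.*

*Proof.* See Appendix D. ∎

For example, let $H=d^a$ with $a>0$ fixed. Exact fusion then costs polynomially many bits per core. Exact fusion with at most one nat of leakage costs

$$d^{\,(\min\{a,1/2\}+o(1))\,d}\ \text{ bits.}$$

The rate has a simple interpretation. With $B$ bits the cores can describe their potentials to relative resolution $B^{-1/d}$, so the server can locate the posterior with that relative error. To make further progress it must tell some core roughly where to look, which takes order $d$ nats. A fraction $B^{-2/d}$ of that information concerns the server's error. The error depends on features of the other sub-posteriors which the draw does not reveal.

## 3. Theoretical underpinning of the lower bound

### 3.1 A hard family of sub-posteriors

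Our instances consist of a Gaussian term together with $N$ records under a bounded robust loss. All but one of the records are outliers.

Fix a smooth function $\chi$ with $\chi(t)=t$ for $t\le1$ and $\chi$ constant on $[4,\infty)$. For any $\Delta>0$, the loss

$$\psi(x)=\tfrac12\Delta^2\chi(|x|^2/\Delta^2)$$

satisfies $\|\nabla^2\psi\|\le A$ and $|\nabla\psi|\le2A\Delta$, for an absolute constant $A\ge1$. Set

$$\lambda=\frac{1-\kappa^{-1}}{3A},\qquad r=\frac{25\sqrt\kappa}{\lambda},\qquad \Delta=9r\sqrt d,\qquad R=200\,rN^{1/d}.$$

Split the cores into two groups $S_1,S_2$, each of size at least $C/3$. Draw $a_1,a_2\sim\mathcal N(0,R^2I)$ and $\xi_1,\xi_2\sim\mathcal N(0,r^2I)$ independently, and put

$$z=a_1+a_2,\qquad u_k=z+\xi_k.$$

Group $k$ receives $a_k$ and records $p_{k,1},\dots,p_{k,N}$. One record, in a uniformly chosen position, equals $u_k$. The others are independent draws from

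$$\pi_k=\mathcal N\big(a_k,(R^2+r^2)I\big),$$

which is also the law of $u_k$ given $a_k$. For $c\in S_k$ define, up to an additive constant,

$$V_c(x)=\frac{|x|^2}{2C}+\frac1{|S_k|}\Big\{-a_k\cdot x+\lambda\sum_j\psi(x-p_{k,j})\Big\}. \tag{3}$$

In (3) we omit every record lying within $4\Delta$ of another record of the same group. We also replace $a_k$ by $0$ if $|a_k|>4R\sqrt d$.

At each point at most one loss term has non-zero derivatives. Hence $\|C\nabla^2V_c-I\|\le3\lambda A=1-\kappa^{-1}$. The minimiser of $V_c$ has norm at most $3(4R\sqrt d+2\lambda A\Delta)\le13R\sqrt d$. Condition 1 therefore holds whenever $H\ge13R$.

### 3.2 Leakage under limited communication

**Theorem 2.** *Let $d\ge K$, $C\ge2$, $N\ge B\ge1$ and $H\ge KN^{1/d}$, and put $\Lambda=N^{-2/d}\log(N/B)$. Consider a protocol of cost at most $B$ whose output is within total variation distance $1/20$ of $f$ for every input satisfying Condition 1.*

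*Then one of the groups $S\in\{S_1,S_2\}$ has the following property. Let $O$ consist of $Y$, the mode $x^*$, and $\lfloor e^d\rfloor$ further independent draws from $f$. For every simulator with access to $(f_S,O)$, the laws of $(T_S,O)$ and $(\widetilde T_S,O)$ satisfy*

$$\mathrm{KL}\ge\Lambda/K-K,\qquad \mathrm{TV}\ge\tfrac14-Ke^{-\Lambda/K},$$

*on average over the instances of Section 3.1.*

*Proof.* See Appendix A. ∎

The argument runs as follows. The location of $f$ depends on both $u_1$ and $u_2$. A group cannot upload anything useful about $u_k$ until it has learnt enough about $z$ to shorten its list of candidates. Whichever group learns this first does so from messages that are still unaffected by $\xi_1$ and $\xi_2$. Those messages give it a new observation of the other group's parameter, and posterior draws cannot reproduce that observation.

Taking $N=\lceil e^dB\rceil$ gives Theorem 1(a). Exponentially large data sets are not needed for leakage of order $d$.

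**Corollary 1.** *Fix $\eta\in(0,1]$. Let $d$ be sufficiently large in terms of $\eta$ and $\kappa$, and let $C\ge2$, $H\ge K$ and $d\le B\le e^{d/3}$. Every exact protocol of cost at most $B$ has leakage at least $\eta d/K$. This holds even if the supremum in (2) is restricted to sub-posteriors built from a Gaussian term and at most $dB^{1+\eta}$ records each.*

*Proof.* See Appendix A. ∎

## 4. Exact protocols attaining the bound

### 4.1 Large budgets

Let $\widetilde V=C^{-1}\sum_c\lfloor CV_c\rfloor$, so that $V-1<\widetilde V\le V$. Let $R_0=8\kappa^2H$.

Algorithm 1 repeatedly halves a public ball containing the mode, and masks each new centre with noise much larger than the server's error. Once the ball is small enough, it hides the output in a large batch of rejection sampling proposals.

**Algorithm 1: Fusion by masked localisation.** *Input:* $\epsilon\in[1/R_0,\,1/(8\kappa)]$. Set $y=0$ and $R=R_0$.

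1. **Locate.** Take a public net of at most $(3/\epsilon)^d$ points which covers the ball of centre $y$ and radius $R\sqrt d$ to within $\epsilon R\sqrt d$. Each core uploads $\lfloor CV_c\rfloor$ on the net. The server privately finds a net point $\hat x$ minimising $\widetilde V$.
2. **Recentre.** If $R\ge2/\epsilon$, broadcast $y:=\hat x+R\zeta/16$, where $\zeta$ is a standard Gaussian vector conditioned on $|\zeta|\le4\sqrt d$. Then halve $R$ and return to Step 1.
3. **Propose.** Broadcast $m=\lceil(\sqrt\kappa R)^de^{13\kappa d}\rceil$ independent draws from $\mathcal N(y,R^2I)$. For each proposal $x$, core $c$ uploads $\lfloor CV_c(x)\rfloor$ and a coin with success probability $\exp\{\lfloor CV_c(x)\rfloor/C-V_c(x)\}$. The server tosses a private coin with success probability
$$\exp\Big\{\widetilde V(\hat x)-10\kappa d-\widetilde V(x)+\frac{|x-y|^2}{2R^2}\Big\}. \tag{4}$$
4. **Output.** A proposal is accepted if all its coins succeed. Announce a uniformly chosen accepted proposal. If there is none, repeat Step 3.

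**Theorem 3.** *Assume Condition 1, $d\ge K$ and $2\le C,H\le e^d$. Algorithm 1 is exact, has cost at most $(K/\epsilon)^d$, and has leakage at most $K\epsilon^2d\log(\epsilon R_0)+e^{-d}$.*

*Proof.* See Appendix B. ∎

### 4.2 Polynomial budgets

Here we use read-once coupling from the past (Wilson, 2000). An independence step brings all states into a bounded set, as in Murdoch (2000). Langevin steps contract that set, and a random grid step merges it, as in Neal (1999).

Certifying that the states have merged requires a second, *pilot* trajectory. If the two trajectories shared exactly the same noise, their difference would expose gradient differences to high precision. We therefore give the pilot some extra noise, which decays as the trajectories approach each other.

Put $h=d^{-16}$ and $\vartheta_i=(1-h/(2\kappa))^i$, and let $n$ be the first index with $\vartheta_n\le d^{-5}$. By averaging rounded values of $C\nabla V_c(x)$, the server can evaluate a deterministic function $g$ with $|g-\nabla V|\le h$.

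Each Metropolis decision compares a log acceptance ratio with $\log U$, for a private uniform variable $U$. The cores upload $CV_c$ to precision $h$, followed by further binary digits until the comparison is settled.

**Algorithm 2: Fusion by masked coupling.**

1. **Initialise.** Starting from $0$, replace $x$ by the point of $\mathbb Z^d$ nearest to $x-g(x)/\kappa$. Do this $\lceil\kappa^2\log(\kappa^2H)\rceil$ times, and call the result $x_0$. Start the chain at $x_0$.
2. **Apply independent blocks**, each consisting of the following.
   - (i) Make a Metropolis independence step with proposal $x_0+\sqrt{2\kappa}\,\zeta$. Call the resulting state $X_0$, and set $\bar X_0=x_0$.
   - (ii) For $i=0,\dots,n-1$, obtain $X_{i+1}$ by a Metropolis–Hastings step with proposal $X_i'$, and update the pilot:
   $$X_i'=X_i-hg(X_i)+\sqrt{2h}\,\zeta_i,\qquad \bar X_{i+1}=\bar X_i-hg(\bar X_i)+\sqrt{2h}\,(\zeta_i+\vartheta_i\zeta_i').$$
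   - (iii) Make a Metropolis step whose proposal is the point nearest to $X_n$ in a uniformly shifted copy of $d^{-2}\mathbb Z^d$.
   - (iv) *Flag* the block if the event $E_0\cap E_1$ of Appendix C occurs.
3. **Output** the state of the chain at the start of the second flagged block.

The vectors $\zeta,\zeta_i,\zeta_i'$ are independent standard Gaussians drawn privately by the server. It broadcasts the evaluation points, the decisions and the flags.

**Theorem 4.** *Assume Condition 1, $d\ge K$ and $2\le H\le e^d$. Algorithm 2 is exact, has cost at most $Cd^{20}$, and has leakage at most $Kd\log^2(dH)$.*

*Proof.* See Appendix C. ∎

## 5. Comparison with competing methodologies

### 5.1 Fusion without a server

Without a server or a cryptographic substitute, leakage of order $d$ can be unavoidable at any cost. Consider two cores which exchange arbitrary messages directly. They may share public randomness, which we count as part of the transcript, and the output is a function of the transcript.

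**Theorem 5.** *Suppose that such a protocol is exact for $f_c=\mathcal N(a_c,2I)$, for all $a_1,a_2\in\mathbb R^d$. Then the leakages to the two cores over this family sum to at least $d\log2$. Consensus Monte Carlo attains equality.*

*Proof.* See Appendix D. ∎

### 5.2 Secure aggregation and encryption

Theorem 2 applies to every finite-precision implementation of Bayesian Fusion, or of a federated sampler, that meets its accuracy requirement. It applies whether or not sums are computed securely.

Secure aggregation can make the evaluation points depend on the inputs only through the function $f$. This is consistent with Theorem 2, because the search visits the tails of $f$, and even $e^d$ draws do not reveal those tails.

Definition (2) places no limit on the coalition's computing power. Under computational hardness assumptions, protocols can be made secure while roughly preserving their communication (Naor and Nissim, 2001). Our results do not restrict that approach.

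## 6. Conclusions

For well-conditioned log-concave sub-posteriors with sufficient heterogeneity, efficient exact fusion must in the worst case leak a constant amount of information per parameter. Up to logarithmic factors, it need leak no more. Reducing the leakage to $o(d)$ requires an upload that is exponential in the dimension, even with a trusted server. A scalable and fully confidential Fusion methodology must therefore rely on computational assumptions, on structure beyond log-concavity and smoothness, or on a weaker notion of confidentiality.

Three limitations should be noted. The lower bound is a worst-case statement, and we have not proved it for logistic regression with randomly divided data. The two algorithms establish attainability and are not intended as practical methods. Finally, the factor $\log^2(dH)$ between the bounds remains open.

## Appendix A. Proofs of Theorem 2 and Corollary 1

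We use three standard facts.

- **(F1)** If $\zeta\sim\mathcal N(0,I_d)$, then $\Pr(|\zeta|>4\sqrt d)\le e^{-4d}$ and $\sup_x\Pr(|\zeta-x|\le t\sqrt d)\le(\sqrt e\,t)^d$.
- **(F2)** If $\nabla^2V\succeq\kappa^{-1}I$ and $Y\sim f$, then $\mathbb E|Y-x^*|^2\le\kappa d$ and $\Pr(|Y-x^*|>4\sqrt{\kappa d})\le e^{-4d}$.
- **(F3)** Let $a,a'$ be jointly Gaussian, each with law $\gamma=\mathcal N(0,R^2I)$, and with cross-covariance $\rho R^2I$ for some $\rho\in[0,1]$. Then $\Pr(a\in\mathcal A,\,a'\in\mathcal A)\le\gamma(\mathcal A)^{2/(1+\rho)}$ for every Borel set $\mathcal A$. This is Gaussian hypercontractivity (Nelson, 1973).

Let $\mathbb P$ denote the law of the instance in Section 3.1 together with the run of the protocol. All $o(1)$ terms are as $d\to\infty$, uniformly in $B$, $C$, $H$, $N$ and the protocol. Define

$$\mu=\frac{z+\lambda u_1+\lambda u_2}{1+2\lambda}=z+\frac{\lambda}{1+2\lambda}(\xi_1+\xi_2).$$

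**Lemma A.1.** *With $\mathbb P$-probability $1-o(1)$, we have $x^*=\mu$, and $f$ is within total variation distance $e^{-4d}$ of $\mathcal N(\mu,I/(1+2\lambda))$.*

*Proof.* By (F1), with probability $1-o(1)$ we have $|a_k|\le4R\sqrt d$ and $|\xi_k|\le4r\sqrt d$ for both $k$. The record $u_k$ is omitted from (3) with probability at most $N(36\sqrt e\,r/R)^d\le e^{-d}$.

Outside these exceptional events, $|\mu-u_k|\le8r\sqrt d$. On the ball of radius $r\sqrt d$ about $\mu$, the function $V$ therefore equals $\frac{1+2\lambda}{2}|x-\mu|^2$ plus a constant. The two densities are proportional on this ball. By (F2), each gives mass at most $e^{-4d}$ to its complement. ∎

### A.1 A null law and two stopping times

Abort the protocol after $n=\lceil100B\rceil$ steps. Add dummy exchanges at the end, so that each group has exactly $n$. Abortion has probability at most $0.01$, and otherwise the padded view is a function of the original view. We work with this modified protocol until Section A.4.

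Define a *null law* $\mathbb Q$ by drawing all $N$ records of group $k$ independently from $\pi_k$. The vector $\Theta=(a_1,a_2,\xi_1,\xi_2)$ is drawn as before and still defines $u_1,u_2$ and $\mu$. Under $\mathbb Q$, however, $(\xi_1,\xi_2)$ is independent of the data and the run.

Given the data, the law of the exchanges is a product of server kernels and reply probabilities. The server kernels do not involve the data. Write $\alpha_k$ for the product of the reply probabilities of group $k$ so far. It depends only on that group's data and view.

Under $\mathbb Q$ the data of the two groups are independent. By the factorisation, they remain independent given any initial segment of either view. Thus a reply by group 1 does not change its conditional law for $a_2$, and a message to group 1 does not change the conditional law of its records. Each reply conveys at most $\log2$ nats, so for $T=T_{S_1}$,

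$$I_{\mathbb Q}(p_{1,1},\dots,p_{1,N};T\mid a_1)\le n\log2,\qquad I_{\mathbb Q}(a_2;T\mid a_1)\le n\log2. \tag{5}$$

We now reveal $T$ continuously. Encode its $i$th message, including the addressee, as a number in $[0,1]$. During the interval $(i-1,i)$, run an auxiliary Brownian bridge from $0$ to that number. Reveal the reply at time $i$. Let $\mathcal G_t$ be generated by $a_1$ and this process up to time $t\le n$.

By (5), the conditional law of $a_2$ given $\mathcal G_t$ under $\mathbb Q$ has a density $L_t(a)$ with respect to $\gamma$. For $\gamma$-almost every $a$, the process $L_t(a)$ is a martingale started at $1$. It is continuous within each interval by Bayes' formula. It is continuous at the end of each interval by martingale convergence, and replies do not change it.

Put

$$M=10^{-4}\sqrt{N/(2n)},\qquad \tau(a)=\inf\{t:L_t(a)\ge M\}.$$

We may assume $M>1$, since otherwise $\Lambda\le K$ and Theorem 2 is trivial.

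Let $\bar{\mathbb Q}$ be the law under which $(a_2,\xi_1,\xi_2)$ is independent of $\mathcal G_n$, with the same two marginals as under $\mathbb Q$. On the $\sigma$-field generated by this triple and the process up to time $\tau(a_2)\wedge n$,

$$\frac{d\mathbb Q}{d\bar{\mathbb Q}}=L_{\tau(a_2)\wedge n}(a_2)\le M. \tag{6}$$

We say that group 1 becomes *informed* at time $\tau(a_2)$ on its own clock. Make the symmetric definitions for group 2.

Now run all the exchanges in their actual order, and stop when either group first becomes informed. Let $\mathcal H$ be generated by $\Theta$ and the run up to this stop. If neither group becomes informed, $\mathcal H$ includes the whole run and its output.

### A.2 One group must become informed

**Lemma A.2.** *For every $E\in\mathcal H$, we have $|\mathbb P(E)-\mathbb Q(E)|\le0.04$.*

*Proof.* After $i$ replies by group 1, define

$$G_i(u)=\frac1N\sum_{j=1}^N\frac{\mathbb E_{\mathbb Q}[\alpha_1\mid a_1,\,p_{1,j}=u]}{\mathbb E_{\mathbb Q}[\alpha_1\mid a_1]}.$$

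The expectations here are over the records, with the view held fixed. Under $\mathbb Q$, the function $G_i$ is the conditional density given $\mathcal G_i$, with respect to $\pi_1$, of a uniformly chosen record.

The records are independent given $a_1$. Superadditivity of mutual information, convexity of relative entropy and (5) therefore give

$$\mathbb E_{\mathbb Q}\int G_n\log G_n\,d\pi_1\le\frac{n\log2}{N}.$$

Under $\bar{\mathbb Q}$, the point $u_1$ has law $\pi_1$ given $\mathcal G_n$. So $G_i(u_1)$ is a martingale started at $1$, and Pinsker's inequality gives $\bar{\mathbb E}|G_n(u_1)-1|\le\sqrt{2n/N}$. By Doob's inequality and (6),

$$\mathbb Q\big(G_i(u_1)<0.99\text{ for some }i\le\tau(a_2)\wedge n\big)\le100M\sqrt{2n/N}=0.01.$$

The same bound holds for group 2.

Given $\Theta$, the two lists of records are independent under both laws. By the factorisation, the absolutely continuous part of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal H$ has density equal to the product of the two stopped values of $G$. Hence

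$$\mathbb P(E)\ge0.99^2\{\mathbb Q(E)-0.02\}\ge\mathbb Q(E)-0.04.$$

Applying this to the complement of $E$ gives the other inequality. ∎

**Lemma A.3.** *Let $F_k$ be the event that group $k$ is the first to become informed. Then $\mathbb P(F_k)\ge0.44$ for some $k$.*

*Proof.* Lemma A.1, the accuracy assumption and the bound on abortion give

$$\mathbb P(|Y-\mu|\le4\sqrt d)\ge0.94-o(1).$$

Under $\mathbb Q$, the vector $\mu-z$ is independent of $(Y,z)$. It is isotropic Gaussian, with standard deviation at least $20$ in each coordinate. By (F1), $\mathbb Q(|Y-\mu|\le4\sqrt d)\le e^{-d}$.

The event that $|Y-\mu|\le4\sqrt d$ and neither group becomes informed lies in $\mathcal H$. By Lemma A.2, its $\mathbb P$-probability is at most $0.04+o(1)$. Thus $\mathbb P(F_1\cup F_2)\ge0.88$ for large $d$. ∎

By symmetry, assume from now on that $\mathbb P(F_1)\ge0.44$.

### A.3 The true parameter is reached unusually early

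Define

$$W=\Big(a_2+\xi_1,\ \ a_2+\frac{\lambda}{1+\lambda}\,\xi_2\Big).$$

Both $u_1$ and $\mu$ are functions of $(a_1,W)$. Let $a'$ be a fresh draw from the conditional law of $a_2$ given $W$. The pair $(a_2,a')$ is as in (F3), with

$$1-\rho=\Big[1+\frac{R^2}{r^2}\Big\{1+\frac{(1+\lambda)^2}{\lambda^2}\Big\}\Big]^{-1}.$$

Put $\beta=(1-\rho)/(1+\rho)$, so that $N^{-2/d}/K\le\beta\le1$. Define the rank statistic

$$\mathsf p=\Pr\{\tau(a')\le\tau(a_2)\},$$

where the probability is over $a'$ only.

**Lemma A.4.** *We have $\mathbb E_{\mathbb Q}[\mathsf p\,;\,\tau(a_2)<\infty]\le2M^{-\beta}$.*

*Proof.* Let $\mathcal A=\{a:\tau(a)<\infty\}$. The maximal inequality gives $\mathbb E\gamma(\mathcal A)\le1/M$.

Fix $a$ and work on $\{\tau(a)<\infty\}$. For almost every $b$, optional stopping gives

$$\Pr\big(\tau(a)\le\tau(b)<\infty\mid\mathcal G_{\tau(a)}\big)\le L_{\tau(a)}(b)/M.$$

The right side integrates to $1/M$ against $\gamma(db)$. Splitting pairs $(a,b)$ according to which is reached first therefore gives $\mathbb E\gamma(\mathcal A)^2\le2M^{-2}$.

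Given $(a_2,a')$, the event $\{\tau(a')\le\tau(a_2)<\infty\}$ is determined by the process up to time $\tau(a_2)$. Adjoining $a'$ does not alter (6). Using (6), then (F3), and then Jensen's inequality,

$$\mathbb Q\big(\tau(a')\le\tau(a_2)<\infty\big)\le M\,\bar{\mathbb Q}(a_2\in\mathcal A,\,a'\in\mathcal A)\le M\,\mathbb E\gamma(\mathcal A)^{1+\beta}\le2M^{-\beta}.\qquad∎$$

### A.4 Proof of Theorem 2

Let $D=\{\mathsf p\le200M^{-\beta}\}$. Lemma A.4 and Markov's inequality give $\mathbb Q(F_1\setminus D)\le0.01$. On $F_1$ the stopped run determines $\mathsf p$, so $F_1\setminus D\in\mathcal H$. Lemmas A.2 and A.3 now give $\mathbb P(D)\ge0.39$.

Regard $D$ as a test applied to the instance and an arbitrary view. The view is cut or padded to length $n$, auxiliary bridges are added, and $\tau$ is extended measurably to all views. The view of the original protocol passes this test with probability at least $0.38$.

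For an instance $\omega$, let $\nu_\omega$ be the law of $O$. Let $\nu^0_\omega$ be the law obtained by replacing $x^*$ by $\mu$, and all the draws, including $Y$, by independent draws from $\mathcal N(\mu,I/(1+2\lambda))$. By Lemma A.1, the average total variation distance between these laws is at most $0.05+o(1)$.

Given $(\omega,O)$, toss a coin with success probability $\min\{1,d\nu^0_\omega/d\nu_\omega\}$. Let $D'$ be the event that $D$ occurs and this coin succeeds. For the real view, $\Pr(D')\ge0.33-o(1)\ge1/4$.

Now consider a simulated view. On success of the coin, the sub-probability law of $O$ is dominated by $\nu^0_\omega$. So $\Pr(D')$ is at most the probability of $D$ when the simulator is given $O\sim\nu^0_\omega$.

In that experiment, everything the simulator receives is generated from $(a_1,W)$ and independent randomness. Conditionally on $a_1$, $W$, the simulated view and the bridges, $a_2$ then has the same law as $a'$. Consequently $\Pr(\mathsf p\le t)\le t$ for every $t$. For the simulated view, therefore,

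$$\Pr(D')\le200M^{-\beta}\le Ke^{-\Lambda/K}.$$

This gives the total variation bound. If an event has probabilities $p$ and $q$ under two laws, their relative entropy is at least $p\log(1/q)-\log2$. This gives the other bound. ∎

### A.5 Proof of Corollary 1

We use a direct sum argument of the kind in Bar-Yossef et al. (2004). Let

$$b=\lceil(1+\eta)\log B\rceil\le d,\qquad N=\lfloor e^b\rfloor,\qquad q=\lfloor d/b\rfloor.$$

Place independent $b$-dimensional instances $\omega_1,\dots,\omega_q$ of Section 3.1 on disjoint blocks of coordinates. On any remaining coordinates, give each core the potential $|x|^2/(2C)$. Condition 1 holds for $H\ge K$, and each core has at most $qN\le dB^{1+\eta}$ records.

Fix a block $j$. We obtain an exact $b$-dimensional protocol of cost at most $B$ as follows. The server samples the other instances, and attaches each core's share of them to its first message to that core. It then runs the given protocol and announces the block $Y_j$ of the output.

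The infimum over simulators of the average relative entropy is a conditional mutual information. Theorem 2 therefore gives a group $S\in\{S_1,S_2\}$ with

$$I(T_S,f_{S,-j};\,\omega_j\mid f_{S,j},Y_j)\ge K^{-1}N^{-2/b}\log(N/B)-K\ge\eta b/K.$$

Here the subscripts $j$ and $-j$ refer to block $j$ and its complement. The same group $S$ serves for at least half of the blocks.

By exactness, the pairs $(\omega_j,Y_j)$ are independent. Hence the left side is at most $I(T_S;\omega_j\mid f_S,Y)$, and the $\omega_j$ are independent given $(f_S,Y)$. Superadditivity yields

$$I(T_S;\omega_1,\dots,\omega_q\mid f_S,Y)\ge\frac q2\cdot\frac{\eta b}{K}\ge\frac{\eta d}{4K}.\qquad∎$$

## Appendix B. Proof of Theorem 3

**Localisation.** We show by induction that $|x^*-y|\le R\sqrt d$ at each visit to Step 1. This holds initially, and we always have $\epsilon R\ge1$. Comparing $\hat x$ with the net point nearest to $x^*$ gives

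$$V(\hat x)-V(x^*)\le\tfrac\kappa2\epsilon^2R^2d+1\le2\kappa\epsilon^2R^2d,\qquad|\hat x-x^*|\le2\kappa\epsilon R\sqrt d\le R\sqrt d/4. \tag{7}$$

The noise in Step 2 has norm at most $R\sqrt d/4$, which completes the induction. Step 2 makes $\lfloor\log_2(\epsilon R_0)\rfloor$ broadcasts.

**Exactness.** In Step 3 we have $8\kappa\le R<2/\epsilon$. So (7) gives

$$V(x^*)-1\le\widetilde V(\hat x)\le V(x^*)+8\kappa d.$$

We also have

$$\widetilde V(x)\ge V(x^*)+\frac{|x-x^*|^2}{2\kappa}-1,\qquad\frac{|x-y|^2}{2R^2}\le\frac{|x-x^*|^2}{R^2}+d.$$

Together these show that (4) is at most $1$.

The proposal density multiplied by all the success probabilities is proportional to $e^{-V}$. Thus $Y\sim f$, independently of Steps 1 and 2. The acceptance probability is

$$p=(2\pi R^2)^{-d/2}e^{\widetilde V(\hat x)-10\kappa d}\int e^{-V}\ge(\sqrt\kappa R)^{-d}e^{-11\kappa d},$$

so $mp\ge e^{2d}$.

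**Cost.** With a self-delimiting code, each uploaded integer takes at most $K\log(dH)\le Kd$ bits on average. There are at most $Kd$ nets, and on average at most two batches. Each has at most $(K/\epsilon)^d$ points. Since $C\le e^d$, the cost is at most $(K/\epsilon)^d$.

**Leakage.** The simulator computes the coalition's uploaded values from $f_S$. It draws each new centre from $\mathcal N(Y,(R/16)^2I)$. By (7) and (F2), each centre contributes relative entropy

$$\frac{128}{R^2}\,\mathbb E|\hat x-Y|^2-\log\Pr\{|\mathcal N(0,I)|\le4\sqrt d\}\le K\epsilon^2d+2e^{-4d}.$$

For Step 3, the simulator first produces $F$ batches of ordinary proposals and coins, where $F=j$ with probability $s(j)=(1-e^{-2d})e^{-2dj}$. It then produces a last batch, in which $Y$ replaces a uniformly chosen proposal and has all its coins successful.

To compare the two laws, augment both with every party's coins and the position of $Y$. This can only increase the relative entropy. Let $N_+$ be the number of accepted proposals in the last batch. On the support of the real law, its density with respect to the simulated law is $mp/\{N_+s(F)\}$.

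Under the real law, $N_+$ is a $\mathrm{Bin}(m,p)$ variable conditioned to be positive. For $j\ge1$ we have $1/j\le1/(j+1)+3/\{(j+1)(j+2)\}$. Jensen's inequality then gives

$$\mathbb E\log\frac{mp}{N_+}\le\log\frac{1+3/(mp)}{1-e^{-mp}}\le Ke^{-2d}.$$

Under the real law we also have $\mathbb EF\le2e^{-mp}$, so $\mathbb E\log\{1/s(F)\}\le Ke^{-2d}$. Summing the contributions by the chain rule proves the theorem. ∎

## Appendix C. Proof of Theorem 4

**Initialisation.** Each iteration of Step 1 multiplies the distance to $x^*$ by at most $1-\kappa^{-2}$, and then adds at most $\sqrt d$. Hence $|x_0-x^*|\le K\sqrt d$. All the iterates lie in a fixed set of at most $(KH)^d$ lattice points.

**The flag.** Define $Z_0=Z_0'=0$ and

$$Z_{i+1}=(1-h)Z_i+\sqrt{2h}\,\zeta_i,\qquad Z'_{i+1}=(1-h)Z_i'+\sqrt{2h}\,\vartheta_i\zeta_i'.$$

By induction, these Gaussian vectors have coordinate variances at most $4$ and $4\vartheta_i^2$ respectively. Call step $i$ of part (ii) *risky* if its uniform variable satisfies $\log U_i>-K_1hd$, for a constant $K_1$ chosen below.

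Let $E_0$ be the event that at most $d^2$ steps are risky and that, for all $i$,

$$|\zeta|\le4\sqrt d,\qquad|\zeta_i|\le4\sqrt d,\qquad|Z_i|\le8\sqrt d,\qquad|Z_i'|\le8\vartheta_i\sqrt d.$$

Since $nh\le K\log d$, the expected number of risky steps is $O(d\log d)$. A Chernoff bound and (F1) give $\Pr(E_0^c)\le e^{-d}$.

Let $E_1$ be the event that two conditions hold in part (iii). The point $\bar X_n$ is further than $d^{-4}$ from the boundary of its grid cell, and the uniform variable satisfies $\log U\le-d^{-1/2}$. Then $\Pr(E_1^c)\le2/d+d^{-1/2}$.

The server can check both events. Neither depends on the state at the start of the block.

**A flagged block is a constant map.** In part (i), a proposal $x'$ can be rejected from a state $x$ only if $w(x)<w(x')$, where $w(x)=V(x)-|x-x_0|^2/(4\kappa)$. We have

$$\frac{|x-x^*|^2}{8\kappa}-Kd\le w(x)-V(x^*)\le\frac\kappa2|x-x^*|^2.$$

It follows that, for every starting state,

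$$|X_0-x^*|\le K(\sqrt d+|\zeta|). \tag{8}$$

For part (ii), consider any recursion

$$D_{i+1}=(I-hA_i)D_i+J_{i+1}-(1-h)J_i+e_i,\qquad\kappa^{-1}I\preceq A_i\preceq\kappa I.$$

It satisfies

$$|D_{i+1}-J_{i+1}|\le(1-h/\kappa)|D_i-J_i|+h\kappa|J_i|+|e_i|. \tag{9}$$

Work on $E_0$. First take $D=\bar X-x^*$ and $J=Z+Z'$, with $A_i$ an averaged Hessian and $|e_i|\le h^2$. Then (9) gives $|\bar X_i-x^*|\le K\sqrt d$.

Next take $D=\bar X-X$ and $J=Z'$. Now $|e_i|\le2h^2$, with an additional $|X_i'-X_i|$ at a rejection. Suppose that before time $i$ all rejections were at risky steps, and all proposed moves had length at most $7\sqrt{hd}$. Iterating (9), and using

$$h\sum_{j<i}(1-h/\kappa)^{i-1-j}\vartheta_j\le2\kappa\vartheta_i,$$

we obtain

$$|X_i-\bar X_i|\le K\vartheta_i\sqrt d+2\kappa h+7d^2\sqrt{hd}\le K\vartheta_i\sqrt d. \tag{10}$$

The constant in (10) does not depend on $K_1$.

By (10), $|g(X_i)|\le K\sqrt d$. So $\delta=X_i'-X_i$ has length at most $7\sqrt{hd}$ for large $d$. The log acceptance ratio is

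$$V(X_i)-V(X_i')+\tfrac12\delta\cdot\{g(X_i)+g(X_i')\}-\tfrac h4\{|g(X_i')|^2-|g(X_i)|^2\}.$$

Its absolute value is at most $\kappa|\delta|^2+h|\delta|+Khd$. Choose $K_1$ so that this is at most $K_1hd$. Step $i$ can then reject only if it is risky. By induction, (10) holds for all $i\le n$ and all starting states.

In particular, $|X_n-\bar X_n|\le d^{-4}$. On $E_1$, every starting state therefore produces the same proposal in part (iii). That move changes $V$ by at most $K/d$, so it is accepted. The block is thus a constant map.

**Exactness.** Condition on $x_0$. The blocks are independent, identically distributed random maps which preserve $f$. Let $q\ge1/2$ be the probability of a flag. Let $\nu$ be the law of the value of a flagged block, and let $P$ be the transition kernel of an unflagged block.

Invariance gives $f=q\nu+(1-q)fP$, and so

$$f=\sum_{j\ge0}q(1-q)^j\,\nu P^j.$$

The right side is the law of the output. The expected number of blocks is at most $4$.

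**Cost.** By (8) and the contractivity of $x\mapsto x-h\nabla V(x)$, every point generated in a block lies within

$$K\Big\{\sqrt d+|\zeta|+\sum_i(|\zeta_i|+|\zeta_i'|)\Big\} \tag{11}$$

of $x^*$, whether or not $E_0$ holds.

Since $\log U$ has density at most $1$, a comparison needs at least $j\ge1$ extra digits with probability at most $Kh2^{-j}$. Each step therefore costs on average at most $Kd\log(dH)\le Kd^2$ bits per core. As $n\le Kd^{16}\log d$, the total cost is at most $Cd^{20}$.

**Leakage.** It suffices to construct a law for the view and output that uses only $f_S$. Its conditional law given $Y$ is then a simulator, and by the chain rule the relative entropy in (2) is no larger.

The coalition's replies are determined by $f_S$ and the broadcasts. We generate the broadcasts as follows.

| Broadcast | Imitation | Bound on its contribution to relative entropy |
|---|---|---|
| Iterate in Step 1 | Uniform on the fixed lattice set | $d\log(KH)$ |
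| Proposal in (i) or (iii) | Its true law | $0$ |
| Decision in (i) or (iii), or flag | Fair coin | $\log2$ |
| $X_i'$ | $\mathcal N(X_i,2hI)$ | $h\lvert g(X_i)\rvert^2/4$ |
| $\bar X_{i+1}$ | $\mathcal N(\bar X_i+X_i'-X_i,\,2h\vartheta_i^2I)$ | $h\lvert g(X_i)-g(\bar X_i)\rvert^2/(4\vartheta_i^2)$ |
| Decision in (ii) | Reject with probability $hd$ | $2hd+\mathbf 1_{\text{reject}}\log(1/h)$ |
| Number of extra digits | $j\ge1$ with probability $h2^{-j}$, otherwise $0$ | $Kh\log(1/h)$ |

On $E_0$, the two Gaussian contributions are at most $Khd$, by (10). By (11), their second moments are at most $d^K$. The Cauchy–Schwarz inequality then shows that their total expectation on $E_0^c$ is $o(1)$. A step in part (ii) rejects with probability at most $K_1hd+e^{-d}$.

Each block thus contributes at most $Knhd\log(1/h)\le Kd\log^2d$ in expectation, whatever its starting state. Step 1 contributes at most $Kd\log^2H$. Wald's identity completes the proof. ∎

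## Appendix D. Proofs of Theorems 1 and 5

*Proof (Theorem 1).* For (a), apply Theorem 2 with $N=\lceil e^dB\rceil$. Then $N^{1/d}\le e^2B^{1/d}$, so the condition on $H$ holds and $\Lambda\ge e^{-4}dB^{-2/d}$. A simulator that uses only $(f_S,Y)$ is a special case of those in Theorem 2.

For (b) and (c), let $(K_2/\epsilon)^d$ be the cost bound in Theorem 3. If $B\ge(8\kappa K_2)^d$, use Algorithm 1 with $\epsilon=\max\{K_2B^{-1/d},1/R_0\}$. Its leakage is at most $KdB^{-2/d}\log H+e^{-d}$. When $B\ge(K_2R_0)^d$ we have $\epsilon R_0=1$, and the leakage is at most $e^{-d}$.

If instead $B<(8\kappa K_2)^d$, then $B^{-2/d}\ge1/K$, and Theorem 4 gives (b). ∎

*Proof (Theorem 5).* The calculation parallels that of Wyner's common information for Gaussian pairs (Xu et al., 2016). Give $a_1,a_2$ independent $\mathcal N(0,s^2I)$ priors, and let $T$ be the transcript. The two inputs remain independent given $T$. Exactness gives $2Y\sim\mathcal N(a_1+a_2,4I)$ conditionally on the inputs. Hence

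$$\sum_{c=1}^2\mathbb E\big|a_c-\mathbb E[a_c\mid T]\big|^2=\mathbb E\big|a_1+a_2-\mathbb E[a_1+a_2\mid T]\big|^2\le4d.$$

Write $\mathsf h$ for differential entropy. The Gaussian maximum entropy bound gives

$$\mathsf h(a_1\mid T)+\mathsf h(a_2\mid T)\le d\log(4\pi e).$$

On the other hand,

$$\mathsf h(a_1\mid a_2,Y)=\mathsf h(a_2\mid a_1,Y)=\frac d2\log\frac{8\pi e\,s^2}{s^2+4}.$$

Subtracting,

$$I(T;a_1\mid a_2,Y)+I(T;a_2\mid a_1,Y)\ge d\log\frac{2s^2}{s^2+4}.$$

Letting $s\to\infty$ gives the lower bound.

In Consensus Monte Carlo the cores exchange independent draws $x_c\sim f_c$ and output $Y=(x_1+x_2)/2$. A simulator for core 1 draws $x_1\sim f_1$ independently of $Y$ and sets $x_2=2Y-x_1$. For every input, the relative entropy in (2) equals $I(x_1;Y)=\frac d2\log2$. The same holds for core 2. ∎
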